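# Convergence of the Localized SAM Random-Walk Optimizer: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Localized SAM optimizer trains a model along a random walk over clients, each of which keeps a private preconditioner. The main theorem of the paper that introduced it asserts a bound that gives the rate $O(1/\sqrt{KT})$ after $T$ rounds of $K$ local updates. We show that this theorem is false, so it cannot be proved at full strength. On a one-dimensional convex problem satisfying all its assumptions, the average squared gradient tends to $1/49$ however the learning rate is tuned. We then prove a corrected bound for the same algorithm, using a single drift inequality. The bound has two bias terms, and both are necessary. It gives the rate $O(1/\sqrt T)$ under conditions on the perturbation radius and the damping constant that are optimal in order. For clients with a common objective, a second short argument recovers the claimed rate up to a logarithm, with different hyperparameters.

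## 1 Introduction

Random-walk methods pass one model from client to client. With an adaptive optimizer, the preconditioner normally travels with the model, which enlarges every message. Anonymous (n.d.), hereafter *the source*, proposes to leave a separate preconditioner on each client. This is combined with local updates and sharpness-aware minimization (SAM) (Foret et al., 2021). Theorem 3.7 of the source claims that the usual convergence rate is preserved.

Our aim was a simpler proof of that theorem. However, the statement itself fails. Private preconditioners make all clients take steps of nearly equal length, whatever the size of their gradients. Two clients with small gradients can then outvote one client with a large gradient and push the model uphill. We therefore prove corrected statements instead.

The results are as follows:

- We disprove Theorem 3.7 and Corollary 3.8 of the source (Theorem 1).
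- We prove a corrected bound for all hyperparameters and any level of heterogeneity (Theorem 2). The proof treats communication steps and local steps alike, and handles the preconditioner in one line.
- We give a complementary bound for similar clients (Theorem 4).
- We show that each correction is needed (Proposition 5).

## 2 Related Works

There are $n\ge2$ clients with losses $\mathcal L_i(w)=\mathbb E_{\xi\sim\mathcal D_i}\ell(w;\xi)$, where $w\in\mathbb R^d$. The active client $i_t$ follows an irreducible aperiodic Markov chain with transition matrix $P$ and stationary distribution $\pi$. The objective is

$$\mathcal L(w)=\sum_{i=1}^n\pi_i\mathcal L_i(w).\tag{1}$$

The source displays an unnormalized sum, but its proof treats $\nabla\mathcal L$ as the stationary mean of the client gradients, as in (1). Our counterexample works under both conventions (Appendix A).

The closest earlier negative result is Theorem 4.1 of Chen et al. (2020). It shows that AMSGrad with private preconditioners and periodic averaging can fail, because two clients outvote a third. Theorem 1 adapts their idea to a random walk with cumulative preconditioners and SAM. Slopes of the form $(C,-1,-1)$ go back to Reddi et al. (2018), and Wang et al. (2021) also study the inconsistency caused by local adaptivity. For centralized SAM, Si & Yun (2023) show that an additive error of order $\rho^2$ is unavoidable. Proposition 5(a) is an elementary version of their observation.

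The techniques behind our upper bounds are also known. Correcting a Lyapunov function by the expected future noise is the perturbed Lyapunov, or Poisson equation, method (Benveniste et al., 1990; Kushner & Yin, 2003). Karimi et al. (2019) use the Poisson equation for non-convex finite-time bounds, and Even (2023) analyzes SGD under Markov sampling by conditioning on a delayed iterate. Theorem 4 follows the AdaGrad analyses of Ward et al. (2019) and Défossez et al. (2022). Our proofs do not invoke results from these works or from the source.

## 3 Convergence of the Localized SAM Optimizer

### 3.1 The Method and the Claimed Bound

Put $N=KT$, and let $j_s=i_{\lfloor s/K\rfloor}$ be the client performing update $s$. This client draws a fresh sample $\xi_s\sim\mathcal D_{j_s}$. The transitions of the walk do not depend on the samples. Given $\eta,\delta>0$ and $\rho\ge0$, Algorithm 3 of the source is

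$$
g_s=\nabla\ell\Big(w_s+\rho\frac{\nabla\ell(w_s;\xi_s)}{\|\nabla\ell(w_s;\xi_s)\|};\,\xi_s\Big),\qquad
v_s=\sum_{r\le s:\ j_r=j_s}g_r^2,\qquad
w_{s+1}=w_s-\eta\frac{g_s}{\sqrt{\delta+v_s}}.\tag{2}
$$

Squares, roots and quotients of vectors are coordinatewise. The perturbation is zero when the gradient vanishes.

The source's Assumptions 3.1 to 3.6 require the following, for all $w$, $\xi$ and $i$:

- **(A1)** $\mathcal L(w)\ge\mathcal L^*$.
- **(A2)** $\|\nabla\ell(w;\xi)\|\le G$.
- **(A3)** $\nabla\ell(\cdot;\xi)$ is $M$-Lipschitz.
- **(A4)** $\mathbb E_\xi\|\nabla\ell(w;\xi)-\nabla\mathcal L(w)\|^2\le\sigma^2$.
- **(A5)** $\|\nabla\mathcal L_i(w)-\nabla\mathcal L(w)\|\le\varsigma$.
- **(A6)** $\mathbb E_{\xi\sim\mathcal D_i}\|\nabla\ell(w;\xi)-\nabla\mathcal L_i(w)\|^2\le\sigma_l^2$.

Here $G,M,\sigma>0$. Write $\Delta=\mathcal L(w_0)-\mathcal L^*$, and let $\lambda$ be the second largest eigenvalue modulus of $P$. Define

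$$R=\frac1N\sum_{s=0}^{N-1}\|\nabla\mathcal L(w_s)\|^2,$$

$$B(\eta)=\frac{\Delta}{\eta N}+\frac{\eta\sigma^2}{K}+\eta\Big(1-\frac1K\Big)(\sigma_l^2+\varsigma^2+G^2+\rho^2)+\frac{\lambda\eta\sqrt n}{(1-\lambda)N}.$$

Theorem 3.7 of the source claims that

$$R\le O(B(\eta)).\tag{3}$$

The hidden constant must be independent of $\eta$ and $T$, since the source's Corollary 3.8 substitutes $\eta=1/\sqrt N$. The source's proof takes expectations, and our upper bounds likewise concern $\mathbb ER$.

### 3.2 A Counterexample

Let $d=1$ and $n=3$. Take the random walk on a path with a loop at each end:

$$P=\frac12\begin{pmatrix}1&1&0\\1&0&1\\0&1&1\end{pmatrix}.\tag{4}$$

Its eigenvalues are $1,\frac12,-\frac12$, and $\pi$ is uniform. Let $\phi$ be the Huber function, given by $\phi(0)=0$ and $\phi'(w)=\max(-1,\min(w,1))$. For $0<\mu\le1/7$, give the clients the noiseless losses

$$\mathcal L_i(w)=\mu\phi(w)+a_iw,\qquad(a_1,a_2,a_3)=(2,-1,-1),\qquad w_0=1.\tag{5}$$

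Then $\mathcal L=\mu\phi\ge0$. Assumptions (A1)–(A6) hold with $M=\sigma_l=1$, $G=\varsigma=3$ and $\sigma=4$.

**Theorem 1.** *Take $\mu=1/7$. Fix any $K\ge1$, any $\delta>0$ and any initial client. Almost surely,*

$$\lim_{T\to\infty}\ \inf_{\eta>0,\ \rho\ge0}R=\frac1{49}.$$

All proofs are in Appendix B. For fixed $\rho$, we have $B(1/\sqrt N)\to0$. Thus (3) fails both almost surely and in expectation, and no tuning of $\eta$ and $\rho$ repairs it.

Two steps of the source's proof are invalid:

1. It bounds the adaptive denominator by a multiple of $G+\delta$. However, $v_s$ is a running sum and can grow linearly in $s$.
2. Its last display inserts factors of $\eta$ that the preceding display lacks. For example, $4(G+\delta)(G+\eta M)\sigma^2/(\delta^2K)$ becomes $O(\eta\sigma^2/K)$.

### 3.3 Convergence Analysis

Define

$$\gamma=\frac{\eta}{\sqrt\delta},\qquad\theta=\frac{NG^2}{\delta+NG^2},\qquad\tau=\max_i\sum_{t\ge0}\|P^t(i,\cdot)-\pi\|_1.$$

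Here $\gamma$ is the effective learning rate, and $\theta$ bounds the relative distortion caused by the preconditioner. The mixing constant satisfies $1\le\tau<\infty$. For symmetric $P$, each summand is at most $\sqrt n\lambda^t$, so $\tau\le\sqrt n/(1-\lambda)$.

**Theorem 2.** *Under (A1)–(A3) and (A5), for all $\eta,\delta>0$, $\rho\ge0$ and $K,T\ge1$,*

$$\mathbb ER\le\frac{4\Delta}{\gamma KT}+\gamma MG^2(1+4K\tau)+\frac{2\gamma MK\tau^2\varsigma^2}{T}+(M\rho+G\theta)^2.$$

The next corollary states what remains of (3).

**Corollary 3.** *Assume (A1)–(A6).*

*(a) There is a constant $C$, depending only on $M,G,\sigma,\varsigma,K,\tau$, such that*

$$\mathbb ER\le C\,B(\gamma)+(M\rho+G\theta)^2.$$

*In particular, $\mathbb ER=O(B(\gamma))$ whenever $\max(\rho,\theta)^2\le\gamma$.*

*(b) If $\gamma=1/(K\sqrt{\tau T})$, $\rho\le T^{-1/4}$ and $\delta\ge KG^2T^{5/4}$, then*

$$\mathbb ER\le(4\Delta+5MG^2)\sqrt{\frac\tau T}+2M\varsigma^2\Big(\frac\tau T\Big)^{3/2}+\frac{(M+G)^2}{\sqrt T}.$$

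Theorem 2 is informative when $\delta$ is large enough to keep the method close to SGD. Section 4 shows that heterogeneous clients force this restriction. For similar clients, a small $\delta$ is allowed.

**Theorem 4.** *Assume (A1)–(A3) and (A5). Put $\beta=\varsigma+M\rho$ and $\Lambda=nd\log(1+NG^2/\delta)$. Then*

$$\mathbb ER\le\frac{4\sqrt{\delta+NG^2}}{N}\left(\frac\Delta\eta+\frac{(G+\eta M)\Lambda}{2}+\beta\sqrt{N\Lambda}\right)+2\beta^2.$$

Suppose the clients share one objective, so that we may take $\varsigma=0$. With $\rho\le1/\sqrt{KT}$ and constant $\eta$ and $\delta$, Theorem 4 gives $\mathbb ER=O(\log(KT)/\sqrt{KT})$ on every network.

## 4 Hyperparameter Sensitivity

We now examine $\rho$, $\delta$, $K$ and $\eta$ in turn. A *test problem* is a noiseless one-dimensional problem on the chain (4) that has $\Delta\le5$ and satisfies (A1)–(A6) with the constants of Section 3.2.

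**Proposition 5.**

*(a) For each $\rho>0$, some test problem has $R=\min(\rho,1)^2$ for all $\eta,\delta,K,T$.*

*(b) For each $\delta,K,T$ with $\theta\ge10^6\sqrt{\tau/T}$, some test problem has $\mathbb ER\ge10^{-11}\theta^2$ for all $\eta,\rho$.*

*(c) The problem of Theorem 1, started at client 3, has $\mathbb ER\ge2^{1-T}/49$ for all $K,\eta,\delta,\rho$.*

*(d) Some test problem with identical clients has $R=1$ whenever $\eta=1/\sqrt N$, for all $\delta,\rho,K,T$.*

By (a) and (b), both bias terms of Theorem 2 have the right order. For fixed $K$, a guarantee $\mathbb ER=O(T^{-1/2})$ that is uniform over test problems forces $\rho=O(T^{-1/4})$ and $\theta=O(T^{-1/4})$. The latter means $\delta=\Omega(T^{5/4})$. These are the orders required in Corollary 3(b).

By (c), no valid general bound tends to zero as $K\to\infty$ with $T$ fixed. Taking $\gamma=K^{-1/2}$, $\rho=0$ and $\delta=K^2$ then shows that the constant in Corollary 3(a) must depend on $K$. By (d), the source's learning rate fails even without heterogeneity, noise or SAM.

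## 5 Conclusion

The stated convergence theorem for Localized SAM is false. A bound of the same form holds with the effective learning rate, a constant depending on $K$ and the network, and the added bias $(M\rho+G\theta)^2$. This bound has a short proof, and its bias is unavoidable. These worst-case results do not contradict the source's experiments, in which the data are divided uniformly among the clients.

## References

Anonymous. Communication-efficient random-walk optimizer for decentralized learning. Manuscript under double-blind review, n.d.

Albert Benveniste, Michel Métivier, and Pierre Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

Xiangyi Chen, Xiaoyun Li, and Ping Li. Toward communication efficient adaptive gradient method. In *ACM-IMS Foundations of Data Science Conference*, 2020. arXiv:2109.05109.

Alexandre Défossez, Léon Bottou, Francis Bach, and Nicolas Usunier. A simple convergence proof of Adam and Adagrad. *Transactions on Machine Learning Research*, 2022.

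Mathieu Even. Stochastic gradient descent under Markovian sampling schemes. In *International Conference on Machine Learning*, 2023. arXiv:2302.14428.

Pierre Foret, Ariel Kleiner, Hossein Mobahi, and Behnam Neyshabur. Sharpness-aware minimization for efficiently improving generalization. In *International Conference on Learning Representations*, 2021.

Belhal Karimi, Blazej Miasojedow, Eric Moulines, and Hoi-To Wai. Non-asymptotic analysis of biased stochastic approximation scheme. In *Conference on Learning Theory*, 2019. arXiv:1902.00629.

Harold J. Kushner and G. George Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, second edition, 2003.

Sashank J. Reddi, Satyen Kale, and Sanjiv Kumar. On the convergence of Adam and beyond. In *International Conference on Learning Representations*, 2018.

Dongkuk Si and Chulhee Yun. Practical sharpness-aware minimization cannot converge all the way to optima. In *Advances in Neural Information Processing Systems*, 2023. arXiv:2306.09850.

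Jianyu Wang, Zheng Xu, Zachary Garrett, Zachary Charles, Luyang Liu, and Gauri Joshi. Local adaptivity in federated learning: Convergence and consistency. arXiv:2106.02305, 2021.

Rachel Ward, Xiaoxia Wu, and Léon Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. In *International Conference on Machine Learning*, 2019.

## A Other Readings of the Claimed Bound

**Unnormalized objective.** If $\mathcal L=\sum_i\mathcal L_i$ in (5), then $\mathcal L=3\mu\phi$ and the iterates are unchanged. The assumptions hold with the same constants, because $|\mathcal L_i'-\mathcal L'|\le2+2\mu\le3$. The limit in Theorem 1 becomes $9/49$.

**A hidden constant depending on $\eta$.** We have $R\le G^2$ and $B(\eta)\ge\eta\min(\sigma^2,G^2)$. Hence

$$R\le\frac{\max(1,G^2/\sigma^2)}{\eta}\,B(\eta).$$

On this reading (3) is true, but it holds for every sequence of points and says nothing about convergence. Theorem 1 with $\eta=1/\sqrt N$ shows that the order $1/\eta$ of the constant cannot be improved.

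**One sample per round.** The source's pseudocode could be read as reusing one sample for all $K$ local updates. Our counterexamples are noiseless, so they also cover that reading. Our upper bounds are stated for fresh samples.

## B Proofs

Extend the walk to all times. Let $\mathcal F_s$ be generated by $j_0,\dots,j_s$ and $\xi_0,\dots,\xi_{s-1}$, and write $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal F_s]$. The iterate $w_s$ is $\mathcal F_s$-measurable. Each round contains $K$ updates, so the Markov property gives

$$\sum_{r\ge s}\ \sum_{i=1}^n\big|\Pr(j_r=i\mid\mathcal F_s)-\pi_i\big|\le K\tau.\tag{6}$$

### B.1 Proof of Theorem 1

Consider (5), and put $\kappa=(1+\mu)/(1-\mu)$. At every point, the derivative of $\mathcal L_i$ has the sign of $a_i$ and has magnitude between $(1-\mu)|a_i|$ and $(1+\mu)|a_i|$. Hence, for any $\rho$, client 1 moves the iterate left, and clients 2 and 3 move it right. Moreover, the $k$-th update made by client $i$ has length in

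$$\big[\eta\,b_{i,k}/\kappa,\ \eta\,\kappa\,b_{i,k}\big],\qquad b_{i,k}=\frac{|a_i|}{\sqrt{\delta+ka_i^2}}.\tag{7}$$

Let $S_i(m)=\sum_{k=1}^mb_{i,k}$, and let $N_i(s)$ count the updates made by client $i$ before time $s$. Then

$$\frac{w_s-w_0}{\eta}\ge\frac{S_2(N_2(s))+S_3(N_3(s))}{\kappa}-\kappa\,S_1(N_1(s)).\tag{8}$$

The right side does not depend on $\eta$ or $\rho$. We have $S_i(m)\sim2\sqrt m$. By the ergodic theorem for finite irreducible chains, $N_i(s)/s\to1/3$ almost surely. For $\mu=1/7$ we have $\kappa=4/3$, so the right side of (8) is asymptotic to

$$2\sqrt{s/3}\,\Big(\frac32-\frac43\Big)>0.$$

Thus there is an almost surely finite $s_0$, the same for all $\eta$ and $\rho$, such that $w_s\ge1$ for all $s\ge s_0$. At these times $\mathcal L'(w_s)=1/7$. Since $|\mathcal L'|\le1/7$ everywhere, we obtain $(1-s_0/N)/49\le R\le1/49$. ∎

### B.2 Proof of Theorem 2

*The update is biased SGD.* Write (2) as $w_{s+1}=w_s-\gamma h_s$, where $h_s=g_s\sqrt{\delta/(\delta+v_s)}$. For $s<N$, the coordinates of $v_s$ are at most $NG^2$, so those of $\sqrt{\delta/(\delta+v_s)}$ lie in $[1-\theta,1]$. Also, $\|g_s-\nabla\ell(w_s;\xi_s)\|\le M\rho$. Therefore

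$$\|h_s\|\le G,\qquad\|\mathbb E_sh_s-\nabla\mathcal L_{j_s}(w_s)\|\le\varepsilon:=M\rho+G\theta.\tag{9}$$

*A correction for the walk.* Define

$$c_{s,i}=\sum_{r\ge s}\big(\Pr(j_r=i\mid\mathcal F_s)-\pi_i\big),\qquad u_s(w)=\sum_ic_{s,i}\langle\nabla\mathcal L(w),\nabla\mathcal L_i(w)\rangle.$$

By (6), $\sum_i|c_{s,i}|\le K\tau$. Each inner product above is $2MG$-Lipschitz, so $u_s$ is $2K\tau MG$-Lipschitz. The tower property gives $\mathbb E_sc_{s+1,i}=c_{s,i}-\mathbf 1\{j_s=i\}+\pi_i$. Writing $\nabla_s=\nabla\mathcal L(w_s)$ and using (1), we get

$$\mathbb E_su_{s+1}(w_s)=u_s(w_s)-\langle\nabla_s,\nabla\mathcal L_{j_s}(w_s)\rangle+\|\nabla_s\|^2.\tag{10}$$

*The drift inequality.* Let $V_s=\mathcal L(w_s)-\mathcal L^*-\gamma u_s(w_s)$ and $Q=MG^2(1+4K\tau)$. A step has length at most $\gamma G$. The smoothness of $\mathcal L$ and the Lipschitz bound on $u_{s+1}$ therefore give

$$V_{s+1}\le\mathcal L(w_s)-\mathcal L^*-\gamma\langle\nabla_s,h_s\rangle-\gamma u_{s+1}(w_s)+\frac{\gamma^2Q}2.$$

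Take $\mathbb E_s$, and apply (10) and then (9):

$$
\begin{aligned}
\mathbb E_sV_{s+1}&\le V_s-\gamma\|\nabla_s\|^2+\gamma\varepsilon\|\nabla_s\|+\frac{\gamma^2Q}2\\
&\le V_s-\frac\gamma2\big(\|\nabla_s\|^2-\varepsilon^2-\gamma Q\big).
\end{aligned}
$$

Taking expectations and summing over $s<N$ yields

$$\mathbb ER\le\frac{2\,\mathbb E(V_0-V_N)}{\gamma N}+\gamma Q+\varepsilon^2.\tag{11}$$

*The endpoints.* Since $\sum_ic_{s,i}=0$, (A5) gives $|u_s(w)|\le K\tau\varsigma\|\nabla\mathcal L(w)\|$. Smoothness gives

$$\mathcal L^*\le\mathcal L\big(w-\nabla\mathcal L(w)/M\big)\le\mathcal L(w)-\frac{\|\nabla\mathcal L(w)\|^2}{2M}.$$

Put $b=M(\gamma K\tau\varsigma)^2/2$. By Young's inequality,

$$\gamma|u_s(w)|\le\frac{\|\nabla\mathcal L(w)\|^2}{2M}+b\le\mathcal L(w)-\mathcal L^*+b.$$

Hence $V_0\le2\Delta+b$ and $V_N\ge-b$. Substituting these into (11) proves the theorem. ∎

### B.3 Proof of Corollary 3

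The first three terms in Theorem 2 sum to at most

$$\frac{4\Delta}{\gamma N}+\gamma\big(Q+2MK\tau^2\varsigma^2\big),$$

while $B(\gamma)\ge\Delta/(\gamma N)+\gamma\min(\sigma^2,G^2)$. If $\max(\rho,\theta)^2\le\gamma$, the bias term is at most $(M+G)^2\gamma$. This proves (a).

For (b), substitute the stated $\gamma$ into Theorem 2, and use $1+4K\tau\le5K\tau$ and $\theta\le NG^2/\delta\le T^{-1/4}$. ∎

### B.4 Proof of Theorem 4

Put $q_s=g_s/\sqrt{\delta+v_s}$, $\bar g_s=\mathbb E_sg_s$ and $H=\sqrt{\delta+NG^2}$. By (A3) and (A5), $\|\bar g_s-\nabla\mathcal L(w_s)\|\le\beta$.

Fix $s<N$ and one coordinate, and drop the indices. The numbers $x=\delta+v-g^2$ and $A=\sqrt{x+G^2}$ are $\mathcal F_s$-measurable, and $G\le A\le H$. Since $0\le A-\sqrt{x+g^2}\le G$, we have $|q-g/A|\le G|q|/A$. Thus

$$\bar gq\ge\frac{\bar gg}A-\frac{G|\bar g||q|}A\ge\frac{\bar gg}A-\frac{\bar g^2}{2A}-\frac G2q^2.$$

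Taking $\mathbb E_s$ and summing over coordinates gives

$$\mathbb E_s\langle\bar g_s,q_s\rangle\ge\frac{\|\bar g_s\|^2}{2H}-\frac G2\,\mathbb E_s\|q_s\|^2.$$

Together with smoothness and $\|\bar g_s-\nabla\mathcal L(w_s)\|\le\beta$, this implies

$$\frac{\|\bar g_s\|^2}{2H}\le\mathbb E_s\left[\frac{\mathcal L(w_s)-\mathcal L(w_{s+1})}\eta+\frac{G+\eta M}2\|q_s\|^2+\beta\|q_s\|\right].\tag{12}$$

In each coordinate, $q^2=g^2/(x+g^2)\le\log(x+g^2)-\log x$. This telescopes along the updates of each client, so $\sum_{s<N}\|q_s\|^2\le\Lambda$. By Cauchy–Schwarz, $\sum_{s<N}\|q_s\|\le\sqrt{N\Lambda}$.

Now take expectations in (12), sum over $s<N$, and use $\|\nabla\mathcal L(w_s)\|^2\le2\|\bar g_s\|^2+2\beta^2$. ∎

### B.5 Proof of Proposition 5

**(a)** Put $h=\min(\rho,1)$. Give every client the loss $f(w)=\int_{-\infty}^w\max(0,h-|x|)\,dx$, and start at $w_0=0$. Since $f'(0)=h>0$, the perturbed point is $\rho$. There $f'$ vanishes. The iterate never moves, so $R=h^2$.

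**(b)** Put $D=\delta+N$ and $\vartheta=N/D$. Since $G=3$, we have $\vartheta\ge\theta/9\ge10^5\sqrt{\tau/T}$. In particular, $N\ge2$. Use problem (5) with $\mu=10^{-4}\vartheta$, and keep the notation of B.1.

Fix $s$ with $N/2\le s<N$, and let $m=\lceil s/3\rceil$, so that $N/6\le m\le N$. We compare the run with an ideal one in which each client $i$ makes $m$ steps, of lengths $\eta b_{i,k}$. All displacements below are divided by $\eta$.

First, by the mean value theorem, the ideal displacement is

$$S_2(m)+S_3(m)-S_1(m)=2\sum_{k=1}^m\Big(\frac1{\sqrt{\delta+k}}-\frac1{\sqrt{\delta+4k}}\Big)\ge\sum_{k=1}^m\frac{3k}{(4D)^{3/2}}\ge\frac{N\vartheta}{192\sqrt D}.$$

Second, we bound the two errors in this comparison. We use $b_{i,k}\le|a_i|/\sqrt{\delta+k}$ and, for integers $0\le p\le p'$,

$$\sum_{k=p+1}^{p'}\frac1{\sqrt{\delta+k}}\le2\big(\sqrt{\delta+p'}-\sqrt{\delta+p}\big)\le\frac{2(p'-p)}{\sqrt{\delta+p'}}.$$

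- By (7) and $\kappa-1\le3\mu$, replacing the actual step lengths by the ideal ones changes the displacement by at most $3\mu\sum_iS_i(N)\le24\mu N/\sqrt D$.
- Since $\delta+m\ge D/6$, replacing $N_i(s)$ by $m$ changes it by at most $4|N_i(s)-m|/\sqrt{\delta+m}\le10|N_i(s)-m|/\sqrt D$.

With $Z=\sum_i|N_i(s)-m|$, we obtain

$$\frac{\sqrt D}{\eta}(w_s-w_0)\ge\frac{N\vartheta}{192}-24\mu N-10Z\ge\frac{N\vartheta}{400}-10Z.\tag{13}$$

Third, we bound $Z$. Fix $i$, and let $X_r=\mathbf 1\{j_r=i\}-\frac13$. By (6) and $|X_r|\le1$,

$$\mathbb E\Big(N_i(s)-\frac s3\Big)^2\le2\sum_{r<s}\mathbb E\sum_{r'\ge r}|\mathbb E_rX_{r'}|\le2NK\tau.$$

Hence $\mathbb EZ\le3(\sqrt{2NK\tau}+1)\le9N\sqrt{\tau/T}$. Markov's inequality gives

$$\Pr\Big(Z>\frac{N\vartheta}{4000}\Big)\le\frac{36000\sqrt{\tau/T}}{\vartheta}\le\frac12.$$

By (13), with probability at least $1/2$ we have $w_s\ge1$, and then $\mathcal L'(w_s)=\mu$. There are at least $N/3$ admissible values of $s$. Therefore $\mathbb ER\ge\mu^2/6\ge10^{-11}\theta^2$.

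**(c)** With probability $2^{1-T}$, the walk stays at client 3 for all $T$ rounds. On this event every step moves right, so $R=1/49$.

**(d)** Give every client the loss $\phi$, and start at $w_0=5$. While the iterates remain in $[1,\infty)$, every $g_s$ equals $1$. The distance travelled up to and including a first exit from this interval, at a time $s\le N$, would be at most

$$\eta\sum_{i=1}^3\sum_{k=1}^{N_i(N)}k^{-1/2}\le2\eta\sqrt{3N}=2\sqrt3<4.$$

So no exit occurs, and $R=1$. ∎

## C Future Directions

For fixed $\delta$ and $\eta$, Theorem 4 leaves a residual of order $G\beta\sqrt\Lambda+\beta^2$. We have not determined whether the factor $\sqrt\Lambda$ is necessary. It would also be useful to know how little preconditioner information the clients must exchange to remove the bias $G\theta$ while keeping coordinatewise adaptivity.
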